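\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\re}{Re}

\title{Classification of local effective actions\\ for the neural network-QFT correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erbin, Lahoche and Ousmane Samary~\cite{ELO} model a neural network of finite width by its exact $2$-point function $K$ together with local one-particle irreducible couplings $u_n$. We determine when such data are the effective action of a probability law, with no assumption on the architecture or on the bare action. First, suppose that finitely many couplings are non-zero. In every dimension, and for every integrable translation-invariant kernel with positive Fourier transform, an interacting solution exists if and only if the potential is purely cubic and $K$ is the Green function of a killed L\'evy process. Second, for these Green functions in dimension $d\ge3$, including $(-\Delta+m^2)^{-1}$, we classify all analytic potentials: a solution exists if and only if, up to the sign of the field, $(-u_3,-u_4,-u_5,\dots)$ is a Stieltjes moment sequence. We construct all the solutions as limits of networks whose neurons are generated by a branching process. In both settings, a network with symmetric output weights has a local effective action only if it is Gaussian. The obstruction holds at every non-zero coupling, however small.
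\end{abstract}

\tableofcontents

\section{Introduction and outline}

A randomly initialized neural network (NN) is a random function of its input. When the hidden layers are infinitely wide, this function is a Gaussian process~\cite{Neal}, and a finite width $N$ produces non-Gaussian corrections~\cite{Yaida}. Halverson, Maiti and Stoner~\cite{HMS} proposed to treat these corrections as the interactions of a Euclidean quantum field theory (QFT). The appeal of this NN-QFT correspondence is that a few local couplings might describe all the correlations of a network.

Erbin, Lahoche and Ousmane Samary~\cite{ELO,ELO2} brought the non-perturbative renormalization group (RG) of Wetterich and Morris~\cite{Wetterich,Morris} to this subject. They observed that the usual logic is reversed. The exact propagator $K$ is known, whereas the bare action is unknown and must be inferred. The natural object is therefore the one-particle irreducible (1PI) effective action, and their local truncations have the form
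\begin{equation}\label{eq:Gamma}
\Gamma[\phi]=\frac12\langle\phi,K^{-1}\phi\rangle+\int_{\R^d}U(\phi(x))\,dx,
\qquad U(z)=\sum_{n\ge3}\frac{u_n}{n!}z^n .
\end{equation}
They retain $u_4$ and $u_6$, measure $u_4<0$, and argue that stability requires $u_6>0$. They also ask whether locality is a legitimate assumption in data-space. This leads to a precise question: \emph{for which pairs $(K,U)$ is \eqref{eq:Gamma} the effective action of a random field?} Every probability law on fields is represented by a network with countably many parameters~\cite{FHM}, so this is also the question of which local theories can be realized by a network of any kind.

Earlier work leaves it open. Actions can be computed from network correlators order by order~\cite{DHMSS}, and the problem of reconstructing a bare action from an effective one has been studied for the functional RG~\cite{MR,MS}. Neither line of work decides whether a given $\Gamma$ comes from a positive measure. Harvey~\cite{Harvey} and Ferko and Mutchler~\cite{FM} obtained obstructions at finite width from the Osterwalder--Schrader axioms, which a statistical model of a network need not satisfy. The latter authors also note the lack of a general proof that finite-width theories are non-local. The closest classical result is the theorem of Marcinkiewicz~\cite{Marcinkiewicz}, carried over to field theory by Robinson~\cite{Robinson}: a polynomial cumulant generating function has degree at most two. It does not apply to a polynomial $\Gamma$, which generates infinitely many cumulants.

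We answer the question in two settings. For polynomial potentials, Theorem~\ref{thm:poly} gives a necessary and sufficient condition in every dimension. It is a Marcinkiewicz theorem for the Legendre transform, in which the maximal degree is three and the cubic case constrains the propagator. For the propagators so selected and $d\ge3$, Theorem~\ref{thm:all} classifies all analytic potentials. The only positivity that we use is that of the probability law. Since \eqref{eq:Gamma} is the form of the local potential approximation~\cite{Dupuis}, the results also determine, in these settings, when that approximation can be exact for a statistical model.

The solutions come from branching processes. Their field equation is the log-Laplace equation for the occupation measure of a superprocess~\cite{Iscoe,LeGall}, and our construction uses the known idea of re-rooting invariance~\cite{Aldous,DLG}. Cumulants given by sums over trees also occur in hierarchical models of galaxy clustering~\cite{BS} and for Hawkes processes~\cite{JHR}. The main point of this paper is the converse: locality and positivity force the branching structure.

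\paragraph{Outline.}
Section~\ref{sec:setting} contains the definitions, the two theorems and their consequences for networks and the RG. Sections~\ref{sec:poly} and~\ref{sec:all} establish the necessary conditions, and Section~\ref{sec:construct} constructs the solutions. The propositions stated along the way are proved in Appendix~\ref{app}.

\section{NN-QFT, locality and positivity}\label{sec:setting}

\subsection{Kernels and effective actions}

The input dimension is $d$ and the output is a scalar. We write $\langle g,h\rangle=\int gh\,dx$ and $\tilde g(p)=\int g(x)e^{-ipx}dx$. Let $C_0$ be the space of real continuous functions on $\R^d$ vanishing at infinity, and let $\cB=L^1\cap C_0$, with norm $\|\cdot\|_1+\|\cdot\|_\infty$. A subscript $\C$ denotes complexification, and $B_r$ is the ball of radius $r$ centered at the origin.

\begin{definition}
A \emph{kernel} is a real even function $K\in L^1(\R^d)$ with $\tilde K(p)>0$ for all $p$. The same letter denotes convolution by $K$. For $c\ge0$, $K_c=(K^{-1}+c)^{-1}$ is again a kernel, by Wiener's lemma. We call $K$ \emph{Markovian} if $K_c(x)\ge0$ almost everywhere, for every $c\ge0$.
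\end{definition}

Equivalently, a Markovian kernel is the Green function of a symmetric L\'evy process killed at a positive rate. Indeed, if $K_c\ge0$ then $c(1-c\tilde K_c)$ is the exponent of a killed compound Poisson process, and it converges to $1/\tilde K$ as $c\to\infty$. The converse follows by increasing the killing rate. In particular, a Markovian kernel satisfies
\begin{equation}\label{eq:quad}
1/\tilde K(p)\le C(1+p^2),
\end{equation}
see~\cite{BF}. The propagator $(-\Delta+m^2)^{-1}$ is Markovian. The Gauss-net kernel $\sigma_W^2e^{-\sigma_W^2x^2/2d}$ of~\cite{HMS,ELO} is a kernel, but it is not Markovian.

We give $\cR=K\cB$ the norm transported from $\cB$. By Wiener's lemma, $\cR$ contains every real integrable band-limited function. Convolution with the Fej\'er kernels $\theta_l$, which are band-limited and positive almost everywhere, shows that such functions are dense in $\cB$ and in $C_0$.

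A \emph{potential} is a real series $U$ as in \eqref{eq:Gamma} with positive radius of convergence. Set
\[
a_n=-u_n,\qquad \psi(z)=-U'(z)=\sum_{n\ge3}\frac{a_n}{(n-1)!}z^{n-1}.
\]
With $h=KJ$, the field equation $\delta\Gamma/\delta\phi=J$ reads
\begin{equation}\label{eq:eom}
\phi=h+K\psi(\phi).
\end{equation}
Fix $\delta>0$ such that $\|K\|_1|\psi'(z)|\le1/2$ for $|z|\le2\delta$. Let $h\in\cB_\C$ and $\|h\|_\infty<\delta$. By contraction, \eqref{eq:eom} has a unique solution $\phi_h$ with $\|\phi_h\|_\infty\le2\delta$. It lies in $\cB_\C$ and depends holomorphically on $h$. The Legendre transform of $\Gamma$ is
\begin{equation}\label{eq:W}
W[J]=\langle J,\phi_{KJ}\rangle-\Gamma[\phi_{KJ}],\qquad \frac{\delta W}{\delta J}=\phi_{KJ}.
\end{equation}

\begin{definition}
A \emph{random field} is a linear map $J\mapsto f(J)$ from $C_c^\infty(\R^d)$ to real random variables with finite moments of all orders. It \emph{realizes} $(K,U)$ if its cumulants are the derivatives of $W$ at $J=0$.
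\end{definition}

In other words, $f$ is centered, its covariance is $K$, and its 1PI vertices are the contact couplings $u_n$. Iterating \eqref{eq:eom} gives the usual tree expansion. For $n\ge3$, the $n$-th cumulant is $T_n(KJ_1,\dots,KJ_n)$, where $T_n(h_1,\dots,h_n)$ is a sum over trees with $n$ labeled leaves. An inner vertex of degree $k\ge3$ carries $a_k$ and an integrated position, an inner edge carries $K$, and the $i$-th leaf carries $h_i$ evaluated at the adjacent vertex. Thus
\begin{equation}\label{eq:treebound}
|T_n(h_1,\dots,h_n)|\le C_n\|h_1\|_1\prod_{i\ge2}\|h_i\|_\infty .
\end{equation}
It follows that a realization extends by continuity to $J\in\cB$. Convergence of the cumulant series gives
\begin{equation}\label{eq:small}
\E\,e^{f(J)}=e^{W[J]}<\infty\qquad\text{whenever }\|KJ\|_\infty<\delta,
\end{equation}
so the law of a realization is unique.

\subsection{The realizable theory space}

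\begin{theorem}\label{thm:poly}
Let $K$ be a kernel in any dimension $d\ge1$, and let $U\ne0$ be a polynomial potential. Then $(K,U)$ is realized by a random field if and only if $U(z)=u_3z^3/3!$ and $K$ is Markovian.
\end{theorem}

\begin{theorem}\label{thm:all}
Let $K$ be a Markovian kernel. Assume $d\ge3$ or, more generally,
\begin{equation}\label{eq:rough}
1/\tilde K(p)\le C(1+|p|)^\alpha\quad\text{for some }0<\alpha<d .
\end{equation}
For any potential $U$, the pair $(K,U)$ is realized by a random field if and only if there are a sign $\varepsilon$ and a finite positive measure $\nu$ on $[0,\infty)$ such that
\begin{equation}\label{eq:Stieltjes}
-\varepsilon^nu_n=\int s^{n-3}\,\nu(ds)\qquad\text{for all }n\ge3 .
\end{equation}
Condition \eqref{eq:Stieltjes} is sufficient for every Markovian kernel, in every dimension.
\end{theorem}

The sign $\varepsilon$ corresponds to $f\mapsto-f$, which replaces $\psi(z)$ by $-\psi(-z)$. For $\varepsilon=1$, the condition says that
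\begin{equation}\label{eq:LK}
\psi(z)=\int\frac{e^{sz}-1-sz}{s^2}\,\nu(ds),
\end{equation}
where the integrand is $z^2/2$ at $s=0$. Up to $z\mapsto-z$, this is the branching mechanism of a superprocess. The cubic potential corresponds to an atom at the origin.

\begin{remark}
Theorem~\ref{thm:poly} has no analogue for a single random variable. For $\Gamma(z)=z^2/2-z^4/4$ one finds $W'(J)=JF(J^2)$ with $F(x)=1+xF(x)^3$. The coefficients of $F$ are Fuss--Catalan numbers, which are the moments of a probability law $\pi$ on $[0,27/4]$~\cite{PZ}. Hence $W(J)=-\int(2t)^{-1}\ln(1-tJ^2)\,\pi(dt)$ is the cumulant generating function of a limit of sums of symmetrized gamma variables.
\end{remark}

\subsection{Consequences for networks and the renormalization group}

\begin{corollary}\label{cor}
In the setting of either theorem, suppose that $f$ realizes $(K,U)$ and that $u_3=0$. Then $U=0$ and $f$ is Gaussian. This applies whenever $f$ and $-f$ have the same law.
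\end{corollary}

This is immediate, since $|u_3|$ is the mass of $\nu$. The corollary covers networks of any depth, width and activation whose output layer is symmetric and independent of the other parameters. In particular, the quartic-sextic ansatz is never exact unless it is free. The obstruction is not visible in a fixed moment inequality at large width. With $u_n=O(N^{1-n/2})$, the moment matrix of a given degree for finitely many independent test functions tends to the Gaussian one, which is strictly positive.

In the setting of Theorem~\ref{thm:all}, more local terms do not repair the ansatz. Equation \eqref{eq:Stieltjes} implies
\[
u_{2n}\le0,\qquad u_3u_5\ge u_4^2,\qquad u_4u_6\ge u_5^2 ,
\]
so no potential with $u_6>0$ is realizable. A potential which is unbounded below, on the other hand, is allowed. The Legendre transform of the field is only required to agree with $\Gamma$ near the origin.

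\paragraph{Smeared interactions.}
One way to relax locality considered in~\cite{ELO} is to replace $U(\phi)$ by $U(\kappa*\phi)$. Suppose that $\kappa\in L^1$ is real and even, and that $\tilde\kappa$ has no zeros. If $f$ has this effective action, the field equation shows that $\kappa*f$ realizes $(\kappa*K*\kappa,U)$. Polynomials of degree greater than three are therefore still excluded.

\paragraph{Running actions.}
In the Wetterich formalism, $\Gamma_k+\frac12\langle\phi,r_k\phi\rangle$ is the effective action of the law reweighted by the regulator $r_k$. Theorem~\ref{thm:poly} applies at each scale at which the regulated propagator is a kernel. The active RG of~\cite{ELO} fixes this propagator to be $k^{-2}e^{-p^2/k^2}$. For it, no interacting local polynomial truncation is exact, even at a single scale.

\section{Probing with large sources: polynomial potentials}\label{sec:poly}

In this section, $f$ realizes $(K,U)$ and $\psi$ is a polynomial of degree $D\ge2$ with leading coefficient $b$. If $D$ is even, we change the sign of $f$ if necessary so that $b>0$. We use two consequences of positivity. The set of real sources with finite partition function is convex, and the partition function is holomorphic in the tube over its interior.

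\subsection{The domain of the partition function}

We label sources by $h=KJ$, and set $\xi(KJ)=f(J)$ and $Z(h)=\E\,e^{\xi(h)}$. Define
\[
\gamma(h)=\inf\{t>0:Z(h/t)<\infty\},\qquad h\in\cR .
\]
By H\"older's inequality, $\gamma$ is subadditive and positively homogeneous. By \eqref{eq:small}, $\gamma(h)\le\|h\|_\infty/\delta$. Hence $\gamma$ is Lipschitz for the \emph{uniform} norm and extends to $C_0$.

For $V\in L^1\cap L^\infty$, consider the operator
\[
A(V)=K^{1/2}VK^{1/2}\quad\text{on }L^2 .
\]
It is compact, and
\begin{equation}\label{eq:Acont}
\|A(V_j)-A(V)\|\to0\quad\text{if }\|V_j-V\|_1\to0\text{ and }\sup_j\|V_j\|_\infty<\infty .
\end{equation}
To see both facts, split $\tilde K^{1/2}$ into a uniformly small part and a compactly supported part. The latter contributes to $VK^{1/2}$ an operator of Hilbert--Schmidt norm at most $C\|V\|_2$. For real $V$, let $\lambda(V)\ge0$ be the top of the spectrum of $A(V)$.

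Finally, let $H(\phi)=\phi-K\psi(\phi)$ be the source which produces the background $\phi$. Let $\Omega$ be the connected component of $0$ in the open set
\[
\{\phi\in\cR_\C:\gamma(\re H(\phi))<1\}.
\]

\begin{proposition}\label{prop:cont}
\begin{enumerate}
\item[(i)] For $\phi\in\Omega$, the operator $1-A(\psi'(\phi))$ is invertible.
\item[(ii)] For real $\phi\in\Omega$ and $g\in\cB$, under the law tilted by $e^{\xi(H(\phi))}$, the variable $f(g)$ has mean $\langle g,\phi\rangle$ and variance $\langle K^{1/2}g,(1-A(\psi'(\phi)))^{-1}K^{1/2}g\rangle$.
\item[(iii)] If $\phi\in\cR$ and $\lambda(\psi'(t\phi))<1$ for all $t\in[0,1]$, then $\phi\in\Omega$.
\end{enumerate}
\end{proposition}

\subsection{Oscillating backgrounds}

Consider a background made of many tall, thin peaks. They can be arranged so that the local average of $\phi^D$ is of order one, while the averages of all lower powers are small. The operator $A(\psi'(\phi))$ involves only the lower powers, so the background is stable. The source $H(\phi)$ still sees $\phi^D$. Convex combinations of such sources give unbounded directions in the domain of $Z$.

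\begin{proposition}\label{prop:mono}
There is a constant $C$ such that $\gamma(Kg)\le C\|g_+\|_\infty$ for all $g\in C_0$, where $g_+=\max(g,0)$. If $D$ is odd, $\gamma$ vanishes identically.
\end{proposition}

For even $D\ge4$, we multiply the peaks by $e^{2\pi i/D}$. This leaves $\phi^D$ unchanged and reduces $\re\phi$, as in the classical proofs of Marcinkiewicz's theorem. It moves the real part of the source inside the domain of $Z$ while hardly changing the fluctuation operator. We can then reach a zero mode within $\Omega$, which Proposition~\ref{prop:cont} forbids.

\begin{proposition}\label{prop:degree}
The degree of $\psi$ is $D=2$.
\end{proposition}

In the remaining case, the field has large fluctuations along the zero modes when the background approaches an instability. By Proposition~\ref{prop:mono}, large negative fluctuations are too rare to be responsible for this. Some zero mode must therefore be non-negative, and this constrains the kernel.

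\begin{proposition}\label{prop:kernel}
If $D=2$, then $K$ is Markovian.
\end{proposition}

Propositions~\ref{prop:degree} and~\ref{prop:kernel} prove necessity in Theorem~\ref{thm:poly}.

\begin{remark}\label{rem:box}
The degree bound does not need translation invariance. Let the data-space be a closed box $X\subset\R^d$. Let $K(x,y)$ be continuous and symmetric, with $\iint K\,dm\,dm>0$ for every non-zero finite signed measure $m$ on $X$. Then a realizable polynomial potential again has degree at most three (Appendix~\ref{app:box}).
\end{remark}

\section{Probing at short distances: general potentials}\label{sec:all}

Now let $K$ be Markovian and satisfy \eqref{eq:rough}, which follows from \eqref{eq:quad} when $d\ge3$. Let $f$ realize $(K,U)$. For $h\in C_c^\infty$, the variables $\xi(\theta_l*h)$ converge in every $L^q$, $q<\infty$, by \eqref{eq:treebound} and \eqref{eq:rough}. Their limits define a centered random field $\xi=K^{-1}f$ with covariance $\langle h,K^{-1}h'\rangle$ and higher cumulants $T_n$. We think of $\xi$ as a charge density. On a small ball its Gaussian fluctuations are small, so its high moments detect rare point charges.

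\subsection{Point charges}

For $\sigma\in\R$, define a linear functional $\cL_\sigma$ on polynomials in the symbols $\xi(h)$, $h\in C_c^\infty$, by the identity of formal series
\begin{equation}\label{eq:Lsigma}
\cL_\sigma[e^{\xi(h)}]=e^{\sigma\phi_h(0)}\,\E\,e^{\xi(h)} .
\end{equation}
It describes a charge $\sigma$ at the origin. We call $\cL_\sigma$ \emph{positive} if $\cL_\sigma[F^2]\ge0$ for all real polynomials $F$. At this stage, only $\cL_0$ is known to be positive. For each $F$, the quantity $\cL_\sigma[F]$ is a polynomial in $\sigma$.

\begin{proposition}\label{prop:insert}
There are functions $\eta_j\in C_c^\infty$, numbers $v_j,\mu_j>0$ and an even integer $n_0\ge4$ with the following properties as $j\to\infty$.
\begin{enumerate}
\item[(i)] Let $\sigma\ge0$ and $n\ge n_0$. For a polynomial $F$, write $\cL_{\sigma+s}[F]=\sum_kF_ks^k$. Then
\begin{align}
v_j^{-1}\,\cL_0[\xi(\eta_j)^nF]&\to\sum_kF_k\,a_{n+k}&&\text{if }\sigma=0,\label{eq:ins0}\\
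(\sigma\mu_j)^{-1}\,\cL_\sigma[(\xi(\eta_j)-\sigma)^nF]&\to\sum_kF_k\,a_{n+k+1}&&\text{if }\sigma>0.\label{eq:ins1}
\end{align}
\item[(ii)] For each $s_*>0$, there are positive integer multiples $\sigma_j$ of $s_*$ such that
\begin{equation}\label{eq:ins2}
(\sigma_j\mu_j)^{-1}\,\cL_{\sigma_j}[(\xi(\eta_j)-\sigma_j)^n]\to a_{n+1}\qquad\text{for all }n\ge2 .
\end{equation}
\end{enumerate}
\end{proposition}

The first limit creates a charge and the second merges a new charge with an existing one. The third says that, near a large charge, even the low-order couplings dominate the Gaussian fluctuations.

\subsection{From charges to moments}

We now prove necessity in Theorem~\ref{thm:all}. We use Hamburger's theorem: a real sequence $(c_k)$ with $\sum_{i,l}q_iq_lc_{i+l}\ge0$ for all finite real sequences $q$ is the moment sequence of a positive measure on $\R$~\cite{Akhiezer}. We also use two standard facts about measures with a finite exponential moment. Such a signed measure is determined by its moments, and polynomials are dense in the $L^2$ space of such a positive measure.

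\paragraph{High-order couplings.}
Write $Y_j=\xi(\eta_j)-\sigma$, and let $q$ be a real polynomial in one variable. For $\sigma=0$, apply \eqref{eq:ins0} to the square $Y_j^{n_0}q(Y_j)^2$. Hamburger's theorem gives a positive measure $\nu_0$ on $\R$ with
\[
a_{n_0+k}=\int s^k\,\nu_0(ds),\qquad k\ge0 .
\]
It has an exponential moment because $|a_n|\le C^nn!$. If $\nu_0$ vanishes outside $\{0\}$, then $U$ is a polynomial. By Proposition~\ref{prop:degree} it is zero or cubic, and \eqref{eq:Stieltjes} holds with $\nu=|u_3|\delta_0$. Otherwise, after changing the sign of $f$ if necessary, the support of $\nu_0$ contains a point $s_*>0$.

\paragraph{Accumulating charge.}
Suppose that $\cL_\sigma$ is positive, with $\sigma\ge0$. Apply \eqref{eq:ins0} or \eqref{eq:ins1} to the square $Y_j^{n_0}q(Y_j)^2F^2$. This gives
\[
\int q(s)^2\,s^\iota\,\cL_{\sigma+s}[F^2]\,\nu_0(ds)\ge0,
\]
with $\iota=0$ if $\sigma=0$ and $\iota=1$ otherwise. Let $P(s)=s^\iota\cL_{\sigma+s}[F^2]$. Polynomials are dense in $L^2((1+|P|)\nu_0)$, so $P\ge0$ on the support of $\nu_0$. Taking $s=s_*$ shows that $\cL_{\sigma+s_*}$ is positive. By induction, $\cL_{Ms_*}$ is positive for every integer $M\ge0$.

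\paragraph{All couplings.}
We may therefore take $\sigma=\sigma_j$ and apply \eqref{eq:ins2} to $Y_j^2q(Y_j)^2$. We obtain a positive measure $\nu$ on $\R$ with $a_{3+k}=\int s^k\nu(ds)$ for all $k\ge0$. The measures $s^{n_0-3}\nu$ and $\nu_0$ have the same moments, and both have an exponential moment, so they coincide. Since $n_0-3$ is odd and $\nu_0$ is positive, $\nu$ gives no mass to $(-\infty,0)$. This proves \eqref{eq:Stieltjes}.\qed

\section{Filling the theory space: branching networks}\label{sec:construct}

\subsection{The architecture}

Let $K$ be Markovian and let $\psi$ be given by \eqref{eq:LK}, with $\nu\ne0$. The case $\nu=0$ is the Gaussian field. Suppose first that $\nu$ is supported in a compact subset of $(0,\infty)$, and set
\[
\rho=s^{-3}\nu,\qquad c=\int s^2\rho(ds),\qquad G=K_c\ge0 .
\]
A \emph{neuron} $i=(x_i,s_i)$ has a center $x_i$, a weight $s_i$ and the output $s_iG(x-x_i)$. We write $di=dx_i\,\rho(ds_i)$. Each neuron $i$ independently produces a Poisson set of children $j$, with intensity
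\begin{equation}\label{eq:offspring}
s_is_j\,G(x_i-x_j)\,dj .
\end{equation}
Let $\mathbb P_i$ be the law of the family $\cT$ consisting of $i$ and all its descendants. This family turns out to be finite. Forgetting the ancestor gives the measure
\[
\Pi(d\cT)=\frac1{|\cT|}\int di\;\mathbb P_i(d\cT).
\]
Draw a Poisson set of families with intensity $\Pi$, and an independent centered Gaussian field $f_0$ with covariance $G$. The network is
\begin{equation}\label{eq:network}
f(x)=f_0(x)+\sum_{\cT}\sum_{i\in\cT}s_i\,G(x-x_i)-\|G\|_1\int s\,\rho(ds).
\end{equation}

\begin{proposition}\label{prop:exist}
The field \eqref{eq:network} realizes $(K,U)$. For a general finite positive measure $\nu$ on $[0,\infty)$ with an exponential moment, $(K,U)$ is realized by a limit in law of such fields.
\end{proposition}

A measure satisfying \eqref{eq:Stieltjes} has an exponential moment because $U$ is analytic. Proposition~\ref{prop:exist} thus completes the proofs of Theorems~\ref{thm:poly} and~\ref{thm:all}.

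\subsection{\texorpdfstring{$N$}{N}-scaling and exact flows}

Condition \eqref{eq:Stieltjes} is preserved by $u_n\mapsto N^{n/2-1}u_n$. Let $f_1,\dots,f_N$ be independent realizations of these rescaled couplings. Comparing cumulants shows that $N^{-1/2}(f_1+\dots+f_N)$ realizes the original ones. Every solution is therefore, for every $N$, a layer of $N$ independent identically distributed features. These features are themselves infinite networks, so there is no conflict with~\cite{Harvey,FM}.

The solutions also give exact examples of the purely dimensional flow found in~\cite{ELO}. If $f$ realizes $((-\Delta+1)^{-1},U)$, then $k^{(d-2)/2}f(kx)$ has kernel $(-\Delta+k^2)^{-1}$ and local couplings obeying
\[
k\frac{du_n}{dk}=\Big(d-\frac{n(d-2)}2\Big)u_n .
\]
For $n=4$ and $n=6$, the coefficients are $4-d$ and $6-2d$.

\begin{remark}
For $d=6$ the cubic coupling does not run. We have $|x|^{-4}*(1+|x|)^{-8}\le C(1+|x|)^{-4}$ in $\R^6$. For small $J\in C_c^\infty$, the cubic tree series therefore converges in the norm $\sup_x(1+|x|)^4|\phi(x)|$, uniformly in $k$. By dominated convergence and the method of moments, the limit $k\to0$ exists in law. It gives a line of non-Gaussian scale-invariant fields, parametrized by $u_3$.
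\end{remark}

\section{Conclusion and outlooks}

We have determined which local effective actions come from a probability law, for polynomial potentials with any kernel and for analytic potentials with a Markovian kernel in $d\ge3$. In both cases the interacting solutions are branching networks, and none of them is symmetric under $f\mapsto-f$. For the usual symmetric initializations, a finite list of local couplings may be a good approximation, as the numerics of~\cite{HMS,ELO} indicate, but it cannot be the exact interacting theory.

Two cases remain open. We have not proved that \eqref{eq:Stieltjes} is necessary for non-polynomial potentials with the Laplacian in $d\le2$. We have also not classified non-polynomial potentials for non-Markovian kernels, such as that of the Gauss-net.

It would be useful to have a lower bound, in terms of $N$, on the non-local terms needed to restore positivity. Another direction is to allow derivative couplings. The rate function $\int|\nabla\sqrt\phi|^2$ of the occupation field of random interlacements~\cite{LS} suggests that further solutions appear at the next order of the derivative expansion.

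\appendix

\section{Proofs and technical discussions}\label{app}

\subsection{Proof of Proposition~\ref{prop:cont}}

The map $H:\cR_\C\to\cR_\C$ is polynomial. Its derivative is $1-KV$, with $V=\psi'(\phi)\in\cB_\C$. We first show that it is invertible exactly when $1-A(V)$ is, and that it has a non-zero null vector otherwise.

The operator $KV$ on $\cR_\C$ is conjugate to $g\mapsto VKg$ on $\cB_\C$. The latter is compact: approximate $K$ in $L^1$ and $V$ uniformly by smooth compactly supported functions, and use the Arzel\`a--Ascoli theorem. It thus suffices to compare null vectors. The maps $y=K^{1/2}Ve$ and $e=K^{1/2}y$ exchange the $L^2$ solutions of $e=KVe$ and of $y=A(V)y$. Such an $e$ is in $L^1$, because $Ve$ is. Write $K=K'+K''$ with $K''\in C_c$ and $\|K'\|_1\|V\|_\infty<1$. Then $e=\sum_{j\ge0}(K'V)^jK''Ve$, and the series converges both in $L^2$ and uniformly. Hence $e\in\cB_\C$, and $e=K(Ve)\in\cR_\C$.

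Next, if $\gamma(h)<t<1$, H\"older's inequality gives $Z(h+k)\le Z(h/t)^tZ(k/(1-t))^{1-t}$ for real $k$. Together with \eqref{eq:small}, this shows that $Z$ is locally bounded, hence holomorphic, on $\{h\in\cR_\C:\gamma(\re h)<1\}$. Let $w(\phi)=\langle K^{-1}H(\phi),\phi\rangle-\Gamma[\phi]$, which is a polynomial on $\cR_\C$. By \eqref{eq:W} and \eqref{eq:small}, the identities
\begin{equation}\label{eq:ident}
Z(H(\phi))=e^{w(\phi)},\qquad \E\big[f(g)e^{\xi(H(\phi))}\big]=\langle g,\phi\rangle\,e^{w(\phi)}
\end{equation}
hold near $0$. By analytic continuation they hold on $\Omega$.

For $\phi\in\Omega$, the function $m_g(h)=\E[f(g)e^{\xi(h)}]/Z(h)$ is therefore holomorphic near $H(\phi)$, and $m_g\circ H=\langle g,\cdot\,\rangle$. Differentiating along a null vector $e$ of $1-KV$ gives $\langle g,e\rangle=0$ for all $g$, so $e=0$. This proves (i). The tilted mean of $f(g)$ is $m_g$. Its tilted variance is the derivative of $m_g$ in the direction $Kg$, namely $\langle g,(1-KV)^{-1}Kg\rangle$. This proves (ii).

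For (iii), let $t_*$ be the supremum of the $t\le1$ such that the segment $[0,t\phi]$ lies in $\Omega$, and let $h_*=H(t_*\phi)$. By hypothesis, $H$ has a holomorphic local inverse on a ball around $h_*$, sending $h_*$ to $t_*\phi$. Take $h=H(t\phi)$ with $t<t_*$ close to $t_*$, and $k=(1+\epsilon)h_*-h$ with $\epsilon>0$ small. The function $z\mapsto Z(h+zk)$ is the Laplace transform of a positive measure. Near $z=0$ it equals $\exp w(H^{-1}(h+zk))$, which is holomorphic on a disc of radius greater than one. Its moment series therefore converges at $z=1$, and $Z((1+\epsilon)h_*)<\infty$. Thus $\gamma(h_*)<1$ and $t_*\phi\in\Omega$. Since $\Omega$ is open, $t_*=1$.\qed

\subsection{Proof of Proposition~\ref{prop:mono}}

\begin{lemma}\label{lem:osc}
Let $\chi\in\cB$. There are real trigonometric polynomials $P_j$ in the first coordinate such that, for $1\le l\le D$ and $1\le k<D$,
\[
\|K(\chi^lP_j^k)\|_\infty\to0,\qquad \|A(\chi^lP_j^k)\|\to0,\qquad \|K(\chi^DP_j^D)-K(\chi^D)\|_\infty\to0 .
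\]
\end{lemma}

\begin{proof}
Let $g\in\cB$ be band-limited and let $\omega\in\R^d$. In momentum space,
\begin{align*}
\|K(ge^{i\omega x})\|_\infty&\le\int|\tilde g(q)|\,\tilde K(q+\omega)\,dq,\\
\|A(ge^{i\omega x})\|&\le\int|\tilde g(q)|\,\sup_p\big(\tilde K(p)\tilde K(p+q+\omega)\big)^{1/2}dq .
\end{align*}
Both norms tend to zero as $|\omega|\to\infty$, because $\tilde K$ vanishes at infinity. By density, they do so for all $g\in\cB$.

Let $Q_j(t)=c_j(1+\cos t)^j$, where $c_j>0$ is chosen so that $Q_j^D$ has mean one over a period. The mean of $(1+\cos t)^n$ is of order $2^nn^{-1/2}$. Hence the mean of $Q_j^k$ is $O(j^{-(1-k/D)/2})$, and it tends to zero for $k<D$. Take $P_j(x)=Q_j(\omega_jx_1)$, with $\omega_j$ so large that the non-constant Fourier modes contribute at most $1/j$ to each of the norms in the statement.
\end{proof}

Take $\chi$ band-limited and set $\eta_j=\chi P_j\in\cR$. Recall that $\psi(0)=\psi'(0)=0$. Uniformly for $R$ in a bounded real interval, the lemma gives
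\[
\|A(\psi'(R\eta_j))\|\to0,\qquad H(R\eta_j)=R\eta_j-bR^DK(\chi^D)+o(1),
\]
with the error measured in the uniform norm. By Proposition~\ref{prop:cont}(iii), $R\eta_j\in\Omega$ for large $j$. Therefore, with the same uniformity,
\begin{equation}\label{eq:peaks}
\gamma\big(R\eta_j-bR^DK(\chi^D)\big)\le1+o(1).
\end{equation}
Combine the values $R$ and $-2R$ with weights $2/3$ and $1/3$. The terms in $\eta_j$ cancel, leaving
\[
\gamma\Big(-\frac{2+(-2)^D}3\,R^D\,b\,K(\chi^D)\Big)\le1\qquad\text{for all }R\in\R .
\]
As $R\to-\infty$, the factor $(2+(-2)^D)R^D$ tends to $+\infty$ for either parity of $D$. Hence $\gamma(-bK(\chi^D))=0$. By continuity, this holds for all $\chi\in C_0$.

If $D$ is odd, $-b\chi^D$ ranges over all of $C_0$, so $\gamma=0$. If $D$ is even, then $b>0$ and $\gamma(-Kg)=0$ for all $g\ge0$. In both cases, $\gamma(Kg)\le\gamma(Kg_+)\le\|K\|_1\|g_+\|_\infty/\delta$.\qed

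\subsection{Proof of Proposition~\ref{prop:degree}}

\paragraph{A zero mode which survives perturbation.}
Let $B=B_1$ and $M(z)=1-\psi'(z)A(1_B)$. Since $\psi'$ is a non-constant polynomial, there is a $z_0\in\C$ with $\psi'(z_0)\lambda(1_B)=1$, and $M(z_0)$ is not invertible. The points where $M$ is not invertible form a discrete set. Choose $r>|z_0|$ and $L$ such that $\|M(z)^{-1}\|\le L$ on $|z|=r$.

Suppose that $M_1$ is an entire operator-valued function with
\begin{equation}\label{eq:close}
\sup_{|z|\le r}\|M_1(z)-M(z)\|<\frac1{3L}.
\end{equation}
Then $M_1$ fails to be invertible somewhere in $|z|\le r$. Otherwise, the bound $\|M_1^{-1}\|\le3L/2$ would hold on the circle, hence in the disc by the maximum principle, and $M(z_0)$ would be invertible.

By \eqref{eq:Acont}, we can fix $\chi=\theta_l*1_B$ with $l$ so large that $1-A(\psi'(z\chi))$ satisfies \eqref{eq:close}. This function $\chi$ is band-limited and strictly positive. If $D$ is odd, then $\Omega=\cR_\C$ by Proposition~\ref{prop:mono}, and we already contradict Proposition~\ref{prop:cont}(i).

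\paragraph{Even degree.}
Let $D\ge4$ be even and let $\zeta=e^{2\pi i/D}$. Since $|\re\zeta|<1$, there is a $\vartheta\in(0,1)$ with
\[
c:=1-\vartheta^{1-D}(\re\zeta)^D>0 .
\]
With $\eta_j=\chi P_j$, consider
\[
\phi_j(t,z)=t\zeta\eta_j+z\chi,\qquad t\ge0,\quad|z|\le r .
\]
Expand in powers of $P_j$ and use Lemma~\ref{lem:osc}. Uniformly for bounded $t$ and $|z|\le r$,
\begin{align}
A(\psi'(\phi_j))&=A(\psi'(z\chi))+o(1),\label{eq:sameA}\\
H(\phi_j)&=t\zeta\eta_j+H(z\chi)-bt^DK(\chi^D)+o(1).\notag
\end{align}
Setting $R=t\re\zeta/\vartheta$, we get
\[
\re H(\phi_j)=\vartheta\big[R\eta_j-bR^DK(\chi^D)\big]+K\big(g_z-cbt^D\chi^D\big)+o(1),
\]
where $g_z=\re(zK^{-1}\chi-\psi(z\chi))$. There is a $\bar g\in C_0$ with $|g_z|\le|z|\bar g$ for $|z|\le r$. By \eqref{eq:peaks} and Proposition~\ref{prop:mono},
\[
\gamma(\re H(\phi_j))\le\vartheta+C\big\|(|z|\bar g-cbt^D\chi^D)_+\big\|_\infty+o(1).
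\]
The middle term vanishes at $z=0$. Since $\chi>0$ and $\bar g\in C_0$, there is a $t_0$ for which it is at most $(1-\vartheta)/2$ at $t=t_0$, for all $|z|\le r$. For large $j$, the map $\phi_j$ therefore sends the connected set
\[
\{0\le t\le t_0,\ z=0\}\cup\{t=t_0,\ |z|\le r\}
\]
into $\Omega$. By Proposition~\ref{prop:cont}(i), $M_1(z)=1-A(\psi'(\phi_j(t_0,z)))$ is invertible throughout the disc. By \eqref{eq:sameA}, it satisfies \eqref{eq:close} for large $j$. This is a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:kernel}}

Here $\psi(z)=bz^2$ with $b>0$.

\begin{lemma}\label{lem:ground}
If $V\in L^1\cap L^\infty$ is real and $\lambda(V)=1$, there is a unit vector $y\in L^2$ with $A(V)y=y$ and $K^{1/2}y\ge0$.
\end{lemma}

\begin{proof}
Suppose first that $V\in\cR$, and put $\phi=V/2b$. Let $\mathcal E$ be the real vector space $K^{1/2}\ker(1-A(V))$, which is non-zero and finite-dimensional. By Proposition~\ref{prop:cont}(iii), $t\phi\in\Omega$ for $0\le t<1$. Let $J_t=K^{-1}H(t\phi)$, and let $\E_t$ be the expectation tilted by $e^{f(J_t)}$. Call a random variable $X$ \emph{tame} if $\E_tX^2$ stays bounded as $t\uparrow1$.

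By Proposition~\ref{prop:cont}(ii), $f(g)$ is tame if and only if $g$ is orthogonal to $\mathcal E$. The same formula gives $\E_tf(J_t-J_1)^2=O(1-t)$. For $g\in\cB$ with $g\ge0$, Jensen's inequality and Proposition~\ref{prop:mono} give
\[
\E_t\,e^{f(-g-J_t)}=\frac{\E\,e^{-f(g)}}{\E\,e^{f(J_t)}}\le\E\,e^{-f(g)}<\infty .
\]
It follows that the positive part of $f(-g-J_1)$ is tame.

Assume that $\mathcal E$ contains no non-zero non-negative function. The linear forms $\langle g,\cdot\,\rangle$ with $g\ge0$ then form a convex cone in $\mathcal E^*$ which lies in no closed half-space. This cone is therefore all of $\mathcal E^*$. Choose $g_1,g_2\ge0$ such that $k_i=-g_i-J_1$, $i=1,2$, define opposite non-zero forms on $\mathcal E$. Then $f(k_1+k_2)$ is tame, and
\[
|f(k_1)|\le f(k_1)_++f(k_2)_++|f(k_1+k_2)| .
\]
So $f(k_1)$ is tame, although $k_1$ is not orthogonal to $\mathcal E$. This contradiction proves the lemma for $V\in\cR$.

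For general $V$, apply this case to $V_l=(\theta_l*V)/\lambda(\theta_l*V)$. By \eqref{eq:Acont}, $A(V_l)$ converges in norm to the compact operator $A(V)$. A subsequence of the corresponding unit vectors converges in $L^2$, and its limit has the required properties.
\end{proof}

Fix $c\ge0$ and a ball $B=B_\epsilon$. The function $v\mapsto\lambda(v1_B-c1_{B_R})$ is continuous, vanishes at $v=0$, and is at least $v\lambda(1_B)-c\|K\|_1$. It thus equals $1$ at some $v_R>0$, which is bounded uniformly in $R$. Lemma~\ref{lem:ground} gives unit vectors $y_R$ with
\[
y_R+cA(1_{B_R})y_R=v_RA(1_B)y_R,\qquad K^{1/2}y_R\ge0 .
\]
In particular, $v_R\langle y_R,A(1_B)y_R\rangle\ge1$. Along a sequence $R\to\infty$, we have $v_R\to v$ and $y_R\to y$ weakly. Put $e=K^{1/2}y\ge0$. Compactness of $A(1_B)$ gives $v\int_Be^2\ge1$. Since $A(1_{B_R})\to K$ strongly, the limiting equation is $(1+cK)e=vK(1_Be)$. Equivalently,
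\[
K_c(1_Be)=e/v\ge0 .
\]
Hence the convolution of $K_c$ with some probability density supported in $B_\epsilon$ is non-negative. As $\epsilon\to0$, these convolutions converge to $K_c$ in $L^1$, so $K_c\ge0$.\qed

\subsection{Proof of Proposition~\ref{prop:insert}}

\paragraph{Test functions.}
Recall that $K\ge0$, and let $\mu(r)=\int_{B_r}K$. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$, $\chi(0)=1$ and $\tilde\chi\ge0$, and put $\chi_r=\chi(\cdot/r)$. The function $K\chi_r$ is positive definite. By \eqref{eq:rough}, for $r\le1$,
\[
cr^\alpha\le(2\pi)^{-d}\int\tilde K(p/r)\tilde\chi(p)\,dp=K\chi_r(0)=\|K\chi_r\|_\infty\le\mu(r).
\]
The indicator of $B_{2r}$ is bounded by a sum of a fixed number of translates of $2\chi_r$, so $\|K1_{B_{2r}}\|_\infty\le C\mu(r)$. Moreover, for each $j$, there are arbitrarily small $r$ with
\[
\mu((1+1/j)r)\le(1+1/j)^d\mu(r).
\]
Otherwise iteration would give $\mu(r)=O(r^d)$, contradicting $\mu(r)\ge cr^\alpha$.

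Take a smooth profile between $1_{B_1}$ and $1_{B_{1+1/j}}$, and rescale it by such a radius $r_j$ to obtain $\eta_j$. By \eqref{eq:rough}, $\langle\eta_j,K^{-1}\eta_j\rangle\le C_jr_j^{d-\alpha}$, where $C_j$ does not depend on $r_j$. Set
\[
v_j=|B_{r_j}|,\qquad\mu_j=\mu(r_j),\qquad\beta=\frac{d-\alpha}{2d}.
\]
Choosing $r_j\to0$ fast enough, we have $\mu_j\to0$, $v_j=o(\mu_j)$, and
\begin{equation}\label{eq:bump1}
\langle\eta_j,K^{-1}\eta_j\rangle\le v_j^\beta,\qquad
\|K\eta_j\|_\infty\le C\mu_j,\qquad
\int\eta_j^n\sim v_j,\qquad\int K(x)\eta_j(x)^n\,dx\sim\mu_j
\end{equation}
for each $n\ge1$. The functions $K\eta_j/\mu_j$ are bounded and tend to zero in $L^1$. Consequently, for the powers of the operator $K$,
\begin{equation}\label{eq:bump2}
\langle\eta_j,K^p\eta_j\rangle=o(v_j)\quad(p\ge1),\qquad(K^p\eta_j)(0)=o(\mu_j)\quad(p\ge2).
\end{equation}

\paragraph{Cumulants.}
The cumulants of $\cL_\sigma$ are those of $\xi$ plus $\sigma$ times the derivatives of $h\mapsto\phi_h(0)$. Beyond first order, these derivatives are sums of rooted trees, in which a factor $K$ joins the origin to a first inner vertex.

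Consider $n\ge1$ copies of $\eta_j$ and a list $S$ of fixed test functions. Write $\partial_S$ for the derivative at $h=0$ in the directions of $S$. Suppose that an unrooted tree has $\eta_j$-leaves at two different vertices. Bounding the other leaves by their uniform norms and integrating the other vertices, we bound the tree by $C\langle\eta_j,K^p\eta_j\rangle$ with $p\ge1$. The remaining trees have all $\eta_j$-leaves at one vertex, and their sum is $\int\eta_j(x)^n\,\partial_S\psi^{(n-1)}(\phi_h(x))\,dx$. The second factor is continuous in $x$. By \eqref{eq:bump1} and \eqref{eq:bump2}, for $n+|S|\ge3$,
\begin{equation}\label{eq:cum0}
T_{n+|S|}(\eta_j,\dots,\eta_j,S)=v_j\,\partial_S\psi^{(n-1)}(\phi_h(0))+o(v_j).
\end{equation}
Similarly, a rooted tree with an $\eta_j$-leaf away from the first vertex is bounded by $C(K^p\eta_j)(0)$ with $p\ge2$. Thus, for $n+|S|\ge2$,
\begin{equation}\label{eq:cum1}
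\partial_{\eta_j}^n\partial_S\,\phi_h(0)=\mu_j\,\partial_S\psi^{(n)}(\phi_h(0))+o(\mu_j).
\end{equation}
Finally, $\langle\eta_j,K^{-1}h\rangle=O(v_j)$ for fixed $h\in C_c^\infty$, since $K^{-1}h$ is bounded by \eqref{eq:rough}.

\paragraph{Moments.}
Fix an even $n_0>2/\beta$. Let $Y_j=\xi(\eta_j)-\sigma$, and put $\epsilon_j=v_j$ if $\sigma=0$ and $\epsilon_j=\sigma\mu_j$ otherwise. For a monomial $F$, expand $\cL_\sigma[Y_j^nF]$ as a sum over set partitions of products of cumulants. A block consisting of one $Y_j$ vanishes, because $\eta_j(0)=1$. A block consisting of exactly two copies of $Y_j$ is $O(\epsilon_j^\beta)$. Every other block containing $Y_j$ is $O(\epsilon_j)$.

Let $n\ge n_0$, and consider a partition in which the copies of $Y_j$ occupy several blocks. If they are all paired with each other, it contributes $O(\epsilon_j^{\beta n/2})$. Otherwise it contributes $O(\epsilon_j^{1+\beta})$. Both are $o(\epsilon_j)$, so only partitions with all copies in one block survive. By \eqref{eq:cum0} and \eqref{eq:cum1}, coefficient by coefficient,
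\[
\epsilon_j^{-1}\cL_\sigma[Y_j^ne^{\xi(h)}]\to\psi^{(n-1+\iota)}(\phi_h(0))\,\cL_\sigma[e^{\xi(h)}]
=\sum_ka_{n+\iota+k}\frac{\phi_h(0)^k}{k!}\,\cL_\sigma[e^{\xi(h)}],
\]
where $\iota=0$ if $\sigma=0$ and $\iota=1$ otherwise. By \eqref{eq:Lsigma}, the factor multiplying $a_{n+\iota+k}$ is the coefficient of $s^k$ in $\cL_{\sigma+s}[e^{\xi(h)}]$. This proves (i).

For (ii), choose multiples $\sigma_j$ of $s_*$ with $t_j:=\sigma_j\mu_j\sim\mu_j^{\beta/2}$. Then $t_j\to0$ and $v_j^\beta=o(t_j)$. Under $\cL_{\sigma_j}$, the first cumulant of $\xi(\eta_j)-\sigma_j$ vanishes. For $n\ge2$, its $n$-th cumulant is $t_j(a_{n+1}+o(1))$, by \eqref{eq:bump1}, \eqref{eq:cum0} and \eqref{eq:cum1}. Products of two or more cumulants are $O(t_j^2)$, and \eqref{eq:ins2} follows.\qed

\subsection{Proof of Proposition~\ref{prop:exist}}

Suppose first that $\nu$ has compact support in $(0,\infty)$. Then $\psi(z)=\int s(e^{sz}-1)\rho(ds)-cz$. For $h=KJ$, equation \eqref{eq:eom} is therefore equivalent to
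\begin{equation}\label{eq:eomG}
\phi=G\Big(J+\int s\,(e^{s\phi}-1)\,\rho(ds)\Big).
\end{equation}

By \eqref{eq:offspring}, the number of children of $i$ is Poisson with bounded mean $q_i=s_i\|G\|_1\int s\,\rho(ds)$. Their weights are independent, with law proportional to $s\rho(ds)$ whatever the parent. After the first generation, the family is thus a Galton--Watson process with mean offspring
\[
c\|G\|_1=\frac{c\tilde K(0)}{1+c\tilde K(0)}<1 .
\]
Its offspring law has exponential moments. Hence $|\cT|$ has an exponential moment under $\mathbb P_i$, uniformly in $i$.

On the event $|\cT|=n$, give the ancestor the label $1$ and label the other neurons at random. Under $di_1\,\mathbb P_{i_1}$, the density of $(i_1,\dots,i_n)$ is
\[
\frac1{(n-1)!}\prod_{l=1}^ne^{-q_{i_l}}\sum_{\tau}\prod_{\{l,l'\}\in\tau}s_{i_l}s_{i_{l'}}G(x_{i_l}-x_{i_{l'}}),
\]
where $\tau$ runs over the trees on $\{1,\dots,n\}$. This is symmetric in all $n$ labels. We obtain the re-rooting identity
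\begin{equation}\label{eq:reroot}
\int\Pi(d\cT)\sum_{i\in\cT}F(i,\cT)=\int di\;\E_iF(i,\cT).
\end{equation}

For $J\in\cB$, let $S(J)=\sum_{i\in\cT}s_i\,(GJ)(x_i)$. We have $|S(J)|\le C|\cT|\,\|J\|_\infty$. By \eqref{eq:reroot}, $\int|S(J)|e^{\epsilon|\cT|}d\Pi<\infty$ for some $\epsilon>0$ independent of $J$. Thus \eqref{eq:network} defines a random field with all moments, and \eqref{eq:reroot} shows that it is centered. For small $J$, the exponential formula for Poisson processes gives
\[
\ln\E\,e^{f(J)}=\frac12\langle J,GJ\rangle+\int\big(e^{S(J)}-1-S(J)\big)\,d\Pi .
\]
By \eqref{eq:reroot}, its functional derivative is
\[
\phi=G\Big(J+\int s\,\big(\E_{(\cdot,s)}e^{S(J)}-1\big)\,\rho(ds)\Big).
\]
Conditioning on the first generation gives
\[
\E_ie^{S(J)}=\exp\Big(s_i(GJ)(x_i)+\int s_is_jG(x_i-x_j)\big(\E_je^{S(J)}-1\big)\,dj\Big)=e^{s_i\phi(x_i)} .
\]
Hence $\phi$ solves \eqref{eq:eomG}. It is uniformly small when $J$ is, so $\phi=\phi_{KJ}$ by uniqueness. By \eqref{eq:W}, $\ln\E\,e^{f(J)}=W[J]$ for small $J$, as required.

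For general $\nu$, let $\nu_\epsilon$ be its image under $s\mapsto\min(\max(s,\epsilon),1/\epsilon)$, and let $f_\epsilon$ be the corresponding network. All moments of $\nu_\epsilon$ converge to those of $\nu$. Each cumulant of $f_\epsilon$ is a polynomial in finitely many of these moments, with coefficients depending only on $K$ and the test functions. The cumulants therefore converge to the derivatives of $W$. Since $W$ is analytic near $0$, the method of moments gives convergence of all finite-dimensional laws. The limit realizes $(K,U)$. Its variance is continuous on Schwartz space, so by Minlos' theorem it can be taken to be a random tempered distribution.\qed

\subsection{Discussion about Remark~\ref{rem:box}}\label{app:box}

On the box $X$, replace both $\cB$ and $C_0$ by $C(X)$, and replace $\|K\|_1$ by the operator norm of $K$ on $C(X)$. The operator $K$ is injective and is compact from $L^2(X)$ to $C(X)$. The operator $K^{1/2}$ is compact on $L^2(X)$. By the Hahn--Banach theorem, $\cR=KC(X)$ is dense in $C(X)$. The proof of Proposition~\ref{prop:cont} applies, and the regularity of null vectors is now immediate.

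Multiplication by $ge^{i\omega x}$ tends weakly to zero as $|\omega|\to\infty$. The two compactness properties then give the limits at the start of the proof of Lemma~\ref{lem:osc}, so that lemma holds.

In the proofs of Propositions~\ref{prop:mono} and~\ref{prop:degree}, choose $\eta_j\in\cR$ so close to $\chi P_j$ that $\|\eta_j^k-(\chi P_j)^k\|_\infty\to0$ for $k\le D$. In the second proof, take $B=X$ and choose $\chi\in\cR$ uniformly close to $1$. All the displayed estimates are unchanged, and they give $D=2$.\qed

\end{document}
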